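\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{\Large Nesterov's Accelerated Gradient with an Arbitrary Step Size\\ Keeps Its Dual Rate on Generic Tame Convex Functions,\\ but Not on All Convex Functions}
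\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakabe recently proved that on an $L$-smooth, possibly lower-unbounded convex function $f$, Nesterov's method with step size $1/L$ approaches the minimum-norm point of $\dom f^\ast$ at the rate $\cO(k^{-2})$. We ask whether smoothness and the step-size condition are needed for this. We consider functions whose conjugate is bounded on its domain. If $f$ is tame, for instance semialgebraic, then for almost every linear tilt of $f$ the rate $\cO(k^{-2})$ holds for every constant step size, every initial point, and every choice of subgradients. If the origin is interior to $\dom f^\ast$, the iterates stay bounded. Tameness cannot be dropped: we construct a smooth convex function in finite dimension for which the rate is only $\Theta(k^{-1})$ and the shifted function values grow linearly. The key step shows that, for a tame function, oscillations across kinks supply no energy on average.
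\end{abstract}

\paragraph{MSC-class} 90C25, 90C46, 49J52, 03C64

\section{Introduction}

Let $f:\RR^n\to\RR$ be convex, possibly with $\inf f=-\infty$. We study Nesterov's accelerated gradient (NAG) method~\cite{Nes} with a constant step size $\eta>0$:
\begin{equation}\label{eq:nag}
y_k\coloneqq x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}\coloneqq y_k-\eta\gamma_k,\qquad \gamma_k\in\partial f(y_k),
\end{equation}
where $x_{-1}\coloneqq x_0$. The momentum coefficients are assumed to satisfy
\begin{equation}\label{eq:beta}
0\le\beta_k\le1,\qquad k(1-\beta_k)\to\alpha>1.
\end{equation}
Nesterov's original coefficients and the common choice $k/(k+3)$ both have $\alpha=3$. Put $c_0\coloneqq0$, $c_{k+1}\coloneqq\beta_kc_k+1$, and $S_k\coloneqq c_1+\dots+c_k$. The normalized increment and displacement
\[
p_k\coloneqq-\frac{x_{k+1}-x_k}{\eta c_{k+1}},\qquad q_k\coloneqq-\frac{x_k-x_0}{\eta S_k}
\]
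are convex combinations of the $\gamma_i$, so they lie in $\dom f^\ast$.

Suppose that $\dom f^\ast$ has a minimum-norm point $p^\star$, and let $g(x)\coloneqq f(x)-\ip{p^\star}{x}+f^\ast(p^\star)$, so that $\inf g=0$. For $L$-smooth $f$, Nesterov's coefficients, and $\eta=1/L$, Sakabe~\cite[Section~5]{Sak} proved that $\|p_k-p^\star\|^2$ and $\|q_k-p^\star\|^2$ are $\cO(k^{-2})$ and that $g(x_k)\to0$.

The limit $p^\star$ has nothing to do with $L$. For example, the geometric programs $\tau\log\sum_\ell\exp(\ip{\omega_\ell}{x}/\tau)$ have the same $\dom f^\ast$ for all $\tau>0$, while $L$ blows up as $\tau\to0$. Moreover, $p_k$ and $q_k$ are averages, and averages may converge even when the gradients oscillate forever. This suggests the following question:
\begin{center}
($\star$)\quad Does NAG find $p^\star$ at the accelerated rate if we ignore smoothness and use any step size?
\end{center}
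We work under the condition $f^\ast\le M$ of~\cite{Sak}, meaning that $f^\ast$ is bounded above on its domain. It holds for the geometric programs and the ellipsoid problems considered there.

One might expect a negative answer. Every step across a kink can add a constant to the energy of the method, and the resulting linear growth gives only the rate $\cO(k^{-1})$. We show that this accumulation cannot persist when $f$ is \emph{tame}, that is, definable in an o-minimal structure. This class contains the semialgebraic functions and all functions built from them with $\exp$ and $\log$.

\begin{thm}[informal version of Theorem~\ref{thm:main} and Proposition~\ref{prop:generic}]
Let $f$ be tame with $f^\ast\le M$. Under a nondegeneracy condition on $\dom f^\ast$, which holds for almost every linear tilt of $f$, every run of \eqref{eq:nag} with any $\eta>0$ satisfies
\[
\|p_k-p^\star\|^2=\cO(k^{-2}),\qquad\|q_k-p^\star\|^2=\cO(k^{-2}),\qquad g(x_k)=\cO(1).
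\]
\end{thm}

The statement is of interest for bounded problems too. If $0$ is interior to $\dom f^\ast$, it says that NAG has bounded iterates at every step size. This covers tame norms such as the nuclear norm, as well as coercive logistic regression problems. Convexity and finite dimension alone do not give these conclusions.

\begin{thm}[informal version of Theorem~\ref{thm:wild}]
There is a nondegenerate smooth convex function on some $\RR^n$, with $f^\ast\le M$, on which \eqref{eq:nag} with a large step size has $\|p_k-p^\star\|^2=\Theta(k^{-1})$ and $g(x_k)=\Theta(k)$.
\end{thm}

Table~\ref{tab} collects the rates. To explain the difference between the two theorems, consider a trajectory that runs quickly along a curved valley and jumps from wall to wall. A general convex function can have new facets along the valley, synchronized with the jumps, which keep pushing the trajectory forward. A tame function cannot vary periodically in this way. At most times it looks, from the moving iterate, like a fixed function in a uniformly accelerated frame, and the energy supplied by the jumps then telescopes.

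\begin{table}[htbp]
\centering
\caption{Rates of NAG for convex $f$ with $f^\ast\le M$.}\label{tab}
\begin{tabular}{llccl}\toprule
Objective & Step size & $\|p_k-p^\star\|^2$ & $g(x_k)$ & Reference\\\midrule
$L$-smooth & $1/L$ & $\cO(k^{-2})$ & $o(1)$ & \cite{Sak}\\
Arbitrary & any & $\cO(k^{-1})$ & $\cO(k)$ & Corollary~\ref{cor:crude}; tight by Theorem~\ref{thm:wild}\\
Tame & any & $o(k^{-1})$ & $o(k)$ & Theorem~\ref{thm:main}(a)\\
Tame, nondegenerate & any & $\cO(k^{-2})$ & $\cO(1)$ & Theorem~\ref{thm:main}(b)\\\bottomrule
\end{tabular}
\end{table}

\subsection{Background and Related Work}

\paragraph{Unbounded objectives}
Hirai and Sakabe~\cite{HS} identified $p^\star$ as the limit of the gradients along gradient descent. The rates for NAG, the shifted function $g$, and the idea of subtracting the drift along $p^\star$ come from~\cite{Sak}.

\paragraph{Large step sizes}
A subgradient of a Lipschitz function can be treated as an inexact gradient in the sense of Devolder, Glineur, and Nesterov~\cite{DGN}. Their error bound for accelerated methods grows linearly with $k$, as in Corollary~\ref{cor:crude}.

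Stability at every step size is well understood without momentum. The perceptron cycling theorem~\cite{BL} is the classical result, and Harks~\cite{Har} gives quantitative bounds on polytopes. Herding has squared error $\cO(k^{-2})$ for interior targets~\cite{BLO}, and open-loop Frank--Wolfe methods have this rate on polytopes under strict complementarity~\cite{WKP}. Wu et al.~\cite{WBTY} analyze gradient descent with large steps for logistic regression. For $f(x)=|x|-bx$ and $\beta_k=1$, recursion \eqref{eq:nag} is the double-loop Sigma--Delta modulator, whose stability for constant inputs is classical~\cite{HZ}. We know of no earlier result of this kind for NAG on nonsmooth, nonpolyhedral functions.

\paragraph{Tame optimization}
Josz and Lai~\cite{JL} prove stability of first-order methods on coercive tame functions for sufficiently small step sizes. Bolte, Pauwels, and R\'ios-Zertuche~\cite{BPR} use limits of occupation measures to study oscillations of the subgradient method with vanishing steps. We also use such limits, but at a fixed step size and for rescaled pictures of the objective. Proposition~\ref{prop:generic} is a variant of the genericity results in~\cite{BDL}. Our counterexample follows the familiar strategy of prescribing an orbit and then fitting a convex function to it~\cite{BP,GTD}.

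\subsection{Organization of This Paper}
Section~\ref{sec:pre} introduces nondegeneracy and tameness. Section~\ref{sec:tame} states and proves the convergence results. Section~\ref{sec:wild} constructs the counterexample, and Section~\ref{sec:end} lists remaining questions.

\section{Preliminaries}\label{sec:pre}

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $f$ and on the run of the method, but not on $k$. We write $\avg_{k\in I}$ for the average over a finite set $I$, and $\ri$ for the relative interior. Intervals of indices consist of integers.

\subsection{Convex Functions with Bounded Conjugates}

Throughout, $f:\RR^n\to\RR$ is convex with $f^\ast\le M$ on $K\coloneqq\dom f^\ast$. With $h_K(x)\coloneqq\sup_{p\in K}\ip px$, we have
\begin{equation}\label{eq:sandwich}
h_K-M\le f\le h_K+f(0).
\end{equation}
Hence $K$ is bounded and $f$ is Lipschitz. The set $K$ is closed because $f^\ast$ is lower semicontinuous. Thus $p^\star$ exists, and $\ip{p-p^\star}{p^\star}\ge0$ for $p\in K$. Define
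\[
F^\star\coloneqq\{p\in K\mid\ip{p-p^\star}{p^\star}=0\},\qquad T\coloneqq\operatorname{span}(F^\star-p^\star).
\]
We write $x=x^\parallel+x^\perp$ for the decomposition along $T$ and $T^\perp$. Note that $p^\star\in T^\perp$.

\begin{dfn}
We call $f$ \textbf{nondegenerate} if $p^\star\in\ri F^\star$ and there is $C$ such that
\begin{equation}\label{eq:growth}
\|(p-p^\star)^\perp\|^2\le C\ip{p-p^\star}{p^\star}\qquad(p\in K).
\end{equation}
\end{dfn}

If $p^\star=0$, this just means $0\in\ri K$. If $K$ is a polytope, \eqref{eq:growth} is automatic. If $K$ is an ellipsoid that misses the origin, then $f$ is nondegenerate with $T=\{0\}$.

\subsection{Tame Functions}

A set or a map is \textbf{tame} if it is definable in a fixed o-minimal expansion of the real field~\cite{vdD}. Semialgebraic functions are tame, and geometric programs and logistic losses are tame by Wilkie's theorem~\cite{Wil}. Tameness is preserved by algebraic operations, composition, and suprema over tame families. We use two consequences of cell decomposition~\cite[Chapters~3 and~7]{vdD}.
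\begin{itemize}
\item[(T1)] In a tame family of subsets of $\RR$, the number of connected components is uniformly bounded.
\item[(T2)] A tame map on $\RR^n$ is $C^2$, with derivative of locally constant rank, on an open set of full measure.
\end{itemize}

\begin{prop}\label{prop:generic}
If $f$ is tame, then $f-\ip{b}{\cdot}$ is nondegenerate for almost every $b\in\RR^n$.
\end{prop}
\begin{proof}
Let $\Pi$ be the projection onto $K$ and $d(z)\coloneqq z-\Pi(z)$. Take $b$ in the open set given by (T2) for $d$. The tilted function has dual domain $K-b$, minimum-norm point $-d(b)$, and face $F-b$, where $F$ is the set of maximizers of $\ip{d(b)}{\cdot}$ on $K$.

The fiber of $d$ through $b$ is the convex set $d(b)+F$. By the constant rank theorem, it is a manifold near $b$ with tangent space $\ker d'(b)$. Hence $\Pi(b)\in\ri F$ and $T=\ker d'(b)$.

The matrix $d'(b)$ is symmetric, being the Hessian of $\dist(\cdot,K)^2/2$, so its range is $T^\perp$. For small $\nu\in T^\perp$, we can therefore choose $z=b+\cO(\|\nu\|)$ with $d(z)=d(b)+\nu+\cO(\|\nu\|^2)$. For $p\in K$, the optimality conditions of the projections of $z$ and $b$ give
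\[
\ip{p-\Pi(b)}{d(z)}\le\ip{\Pi(z)-\Pi(b)}{d(z)-d(b)}\le C\|\nu\|^2.
\]
Since $K$ is bounded, we get $\ip{p-\Pi(b)}{\nu}\le\ip{p-\Pi(b)}{-d(b)}+C\|\nu\|^2$. Taking $\nu=\varepsilon(p-\Pi(b))^\perp$ with a small fixed $\varepsilon>0$ proves \eqref{eq:growth}.
\end{proof}

\section{Accelerated Gradient Method with an Arbitrary Step Size}\label{sec:tame}

Replacing $f$ by $\eta f$ preserves all our assumptions, so we set $\eta=1$ in the proofs.

\subsection{Energy Function}

From \eqref{eq:beta} and the recursion for $c_k$, we have $c_k/k\to1/(\alpha+1)$ and $S_k/k^2\to1/(2\alpha+2)$. We remove the drift along $p^\star$ by setting
\begin{gather*}
v_k\coloneqq x_k-x_{k-1},\qquad u_k\coloneqq v_k+c_kp^\star,\qquad\xi_k\coloneqq x_k+S_kp^\star,\\
w_k\coloneqq\gamma_k-p^\star\in\partial g(y_k),\qquad\lambda_k\coloneqq\ip{w_k}{p^\star}\ge0.
\end{gather*}
Then $u_0=0$ and
\begin{equation}\label{eq:u}
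u_{k+1}=\beta_ku_k-w_k=\xi_{k+1}-\xi_k,\qquad p_k-p^\star=-\frac{u_{k+1}}{c_{k+1}},\qquad q_k-p^\star=-\frac{\xi_k-\xi_0}{S_k}.
\end{equation}

\begin{dfn}[Energy function]
The energy $E_k\ge0$ and the chain-rule defect $\pi_k$ are
\[
E_k\coloneqq g(x_k)+\tfrac12\|u_k\|^2,\qquad\pi_k\coloneqq g(x_{k+1})-g(x_k)-\ip{w_k}{v_{k+1}}.
\]
\end{dfn}

\begin{lem}\label{lem:energy}
It holds that $E_{k+1}-E_k\le\pi_k-\frac12\|w_k\|^2$ and $\pi_k\le C$.
\end{lem}
\begin{proof}
Expanding $\|\beta_ku_k\|^2=\|u_{k+1}+w_k\|^2$ gives
\[
E_{k+1}-E_k=\pi_k-\tfrac12\|w_k\|^2-c_{k+1}\lambda_k-\tfrac12(1-\beta_k^2)\|u_k\|^2.
\]
The subgradient inequality at $y_k$ gives $\pi_k\le g(x_{k+1})-g(y_k)-\ip{w_k}{x_{k+1}-y_k}$. This is bounded, since $g$ is Lipschitz and $x_{k+1}-y_k=-\gamma_k$.
\end{proof}

\begin{cor}\label{cor:crude}
We have $E_k=\cO(k)$. Hence $g(x_k)=\cO(k)$, and $\|p_k-p^\star\|^2$ and $\|q_k-p^\star\|^2$ are $\cO(k^{-1})$.
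\end{cor}

\subsection{Convergence Results for Tame Functions}

Under a step-size condition, the energy decreases at every step. The next lemma replaces this property. It states that, for tame $f$, the energy is dissipated in the long run at a rate given by the \emph{averaged} subgradient $\bar w_{k,m}\coloneqq\frac1m\sum_{i=1}^mw_{k-i}$.

\begin{lem}\label{lem:avg}
Let $f$ be tame. Let $I_j=[k_j,k_j')$ be intervals with $k_j\to\infty$, $|I_j|\to\infty$, and $E_{k_j}=\cO(|I_j|)$. Suppose that $\rho\ge0$ satisfies $\liminf_j\avg_{k\in I_j}\|\bar w_{k,m}\|\ge\rho$ for every $m\ge1$. Then
\[
\limsup_{j\to\infty}\frac{E_{k_j'}-E_{k_j}}{|I_j|}\le-\frac{\rho^2}2.
\]
\end{lem}
\begin{proof}
In Section~\ref{sec:pf-avg}.
\end{proof}

\begin{thm}\label{thm:main}
Let $f$ be a tame convex function with $f^\ast\le M$. Consider any run of \eqref{eq:nag} with $\eta>0$ and \eqref{eq:beta}.
\begin{enumerate}
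\item[(a)] It holds that $g(x_k)=o(k)$, and $\|p_k-p^\star\|^2$ and $\|q_k-p^\star\|^2$ are $o(k^{-1})$.
\item[(b)] If $f$ is nondegenerate, then $g(x_k)$ and $x_k^\parallel$ are bounded, and
\begin{align*}
\|p_k-p^\star\|^2&=\cO(k^{-2}),&\|p_k\|^2-\|p^\star\|^2&=\cO(k^{-2}),\\
\|q_k-p^\star\|^2&=\cO(k^{-2}),&\|q_k\|^2-\|p^\star\|^2&=\cO(k^{-2}\log k).
\end{align*}
\item[(c)] If $0\in\ri K$, then $(x_k)$ is bounded and $\|q_k\|^2=\cO(k^{-4})$. If $K$ is a polytope and $p^\star\in\ri F^\star$, then $\|q_k-p^\star\|^2=\cO(k^{-4}\log^2k)$.
\end{enumerate}
\end{thm}
\begin{proof}
In Section~\ref{sec:pf-main}.
\end{proof}

The four rates in (b) have the same orders as those proved in~\cite{Sak} for $\eta=1/L$. The concluding remarks of~\cite{Sak} ask whether a rate $\cO(k^{-4})$ is possible for unbounded objectives. Part (c) gives it, up to logarithms, for nondegenerate geometric programs.

\begin{eg}
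Let $f(x)=|x|$ and choose $\gamma_k\in\{\pm1\}$. Then $|v_{k+1}-\beta_kv_k|=\eta$, so $\max\{|v_k|,|v_{k+1}|\}\ge\eta/2$ for every $k$. Hence $\limsup k^2|p_k|^2>0$ and $\limsup k^4|q_k|^2>0$. The exponent for $p_k$ in (b) and the exponent in (c) are therefore optimal.
\end{eg}

\subsection{Proofs}

We use Prokhorov's theorem, Birkhoff's theorem, Poincar\'e recurrence, and the ergodic decomposition of a stationary sequence with values in a Polish space; see~\cite{Kal}.

\subsubsection{Proof of Lemma~\ref{lem:avg}}\label{sec:pf-avg}

Pass to a subsequence along which the upper limit is a limit.

\paragraph{Step 1: A stationary limit}
For $x,v\in\RR^n$, define a convex function on $\RR\times\RR^n$ by
\[
U^{x,v}(t,\zeta)\coloneqq g(x+tv+\zeta)-g(x)-t\bigl(g(x)-g(x-v)\bigr).
\]
It is uniformly Lipschitz in $\zeta$ and vanishes at $(0,0)$ and $(-1,0)$. Put $U_k\coloneqq U^{x_k,v_k}$ and $\Delta_k\coloneqq v_{k+1}-v_k$. Since $u_k=\cO(\sqrt k)$, equation \eqref{eq:u} gives
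\[
\Delta_k=\bar\Delta-w_k+o(1),\qquad\bar\Delta\coloneqq-p^\star/(\alpha+1).
\]
The definitions, together with $w_k\in\partial g(y_k)$, give two relations:
\begin{gather}
U_{k+1}(t,\zeta)-U_k\bigl(t+1,\zeta+(t+1)\Delta_k\bigr)\ \text{ is an affine function of $t$ alone},\label{eq:R1}\\
\bigl(U_k(1,\Delta_k)-\ip{w_k}{\Delta_k}-\pi_k,\ w_k\bigr)\in\partial U_k(1,\Delta_k+w_k+p^\star).\label{eq:R2}
\end{gather}

Choose $k$ uniformly in $I_j$ and consider the random sequence $(U_{k+i},w_{k+i},\pi_{k+i})_{i\ge0}$. Convex functions carry the topology of locally uniform convergence. We claim that these laws are tight.

The numbers $\kappa_k\coloneqq g(x_{k+1})-2g(x_k)+g(x_{k-1})=U_k(1,\Delta_k)$ are bounded below, because $U_k(1,0)\ge0$. Their sum over $k_j<k<k'_j$ telescopes and is $\cO(|I_j|)$, by Lemma~\ref{lem:energy} and the assumption on $E_{k_j}$. So the average of $|\kappa_k|$ over these indices is bounded. For a fixed integer $i$, we have $x_{k+i}=x_k+iv_k+\cO(i^2)$. Thus $U_k(i,0)$ equals, up to $\cO(i^2)$, a fixed linear combination of neighboring $\kappa$'s. Bounds at the points $(i,0)$ give local bounds on $U_k$, and then on $\pi_k$ by \eqref{eq:R2}. This proves tightness.

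A subsequence of the laws converges to a stationary law. For the rest of this proof, $(U_k,w_k,\pi_k)_{k\ge0}$ denotes a sequence with this limit law. Almost surely, \eqref{eq:R1} and \eqref{eq:R2} hold with $\Delta_k=\bar\Delta-w_k$, and $U\coloneqq U_0$ is a locally uniform limit of functions $U^{x,v}$. Since $\pi_k$ is bounded above, Lemma~\ref{lem:energy} shows that the limit to be estimated is at most $\EE[\pi_0-\frac12\|w_0\|^2]$.

Let $\bar w\coloneqq\lim_m\frac1m\sum_{k<m}w_k$. The assumption on $\rho$ and bounded convergence give $\EE\|\bar w\|\ge\rho$. It therefore suffices to prove, for each ergodic component, that
\begin{equation}\label{eq:goal}
\EE[\pi_0]\le\tfrac12\EE\|w_0-\bar w\|^2=\tfrac12\EE\|w_0\|^2-\tfrac12\|\bar w\|^2.
\end{equation}
We now assume ergodicity, so that $\bar w=\EE w_0$.

Define $\zeta_{-1}=\zeta_0=0$ and $\zeta_{k+1}-2\zeta_k+\zeta_{k-1}=\Delta_k$. Iterating \eqref{eq:R1} gives
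\begin{equation}\label{eq:frame}
U_k(t,\zeta)=U\bigl(k+t,\ \zeta_k+t(\zeta_k-\zeta_{k-1})+\zeta\bigr)+(\text{an affine function of }t).
\end{equation}
By \eqref{eq:R2}, there is then a subgradient $(\sigma_k,w_k)$ of $U$, at a point with $t=k+1$, such that
\begin{equation}\label{eq:pi}
\pi_k=U(k+1,\zeta_{k+1})-U(k,\zeta_k)-\sigma_k-\ip{w_k}{\zeta_{k+1}-\zeta_k}.
\end{equation}

\paragraph{Step 2: Tameness forces a rigid limit}
Consider the partial conjugate
\[
\Phi(t,p)\coloneqq\sup_\zeta\{\ip p\zeta-U(t,\zeta)\},
\]
and define $\Phi_k$ from $U_k$ in the same way. The function $\Phi(\cdot,p)$ is concave and never $-\infty$, so it is either finite everywhere or identically $+\infty$. Thus $Q\coloneqq\dom\Phi(t,\cdot)$ is a bounded convex set independent of $t$. By \eqref{eq:frame}, every $\Phi_k$ has the same set $Q$. By ergodicity, $\overline Q$, and hence $\ri Q$, is deterministic.

Fix $p,p'\in\ri Q$ and $\tau>0$. Let $Y$ be either of the functions
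\[
\Phi(t+\tau,p)-2\Phi(t,p)+\Phi(t-\tau,p),\qquad\Phi(t,p)+\Phi(t,p')-2\Phi\bigl(t,\tfrac{p+p'}2\bigr)
\]
of $t$. We claim that $Y$ is almost surely constant.

If we replace $U$ by $U^{x,v}$ and restrict the supremum to $\|\zeta\|\le R$, the resulting functions $Y$ form a tame family. By (T1), there is $J$ such that for no member $Y$ and no level $y$ does $Y-y$ take strictly alternating signs at $J$ increasing points. This property passes to pointwise limits. Letting first $U^{x,v}\to U$ and then $R\to\infty$, we see that our $Y$ has it. Therefore $Y(t)$ has a limit in $[-\infty,\infty]$ as $t\to\infty$.

On the other hand, \eqref{eq:frame} shows that $\Phi_k(t,p)-\Phi(k+t,p)$ is affine in $t$ for fixed $p$, and affine in $p$ for fixed $t$. Hence $Y(k+t)$ is the same expression formed from $\Phi_k$ at $t$, and $(Y(k+t))_{k\ge0}$ is stationary for each fixed $t$. A stationary sequence that converges almost surely is almost surely constant. So $Y(t)=\lim_{t'\to\infty}Y(t')$ for all rational $t$, and the claim follows by continuity.

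Apply the claim to rational $\tau$ and to a countable dense set of $p,p'$. The first expression shows that $\Phi(\cdot,p)$ is a polynomial of degree at most two for these $p$. The second shows that $\Phi(t,\cdot)-\Phi(0,\cdot)$ is affine on $\ri Q$. Consequently,
\[
\Phi(t,p)=\Phi(0,p)+\ip p{\psi(t)}-\phi(t),
\]
where $\psi:\RR\to\RR^n$ and $\phi:\RR\to\RR$ are polynomials of degree at most two. Both sides are closed convex functions of $p$, so the identity extends from $\ri Q$ to $Q$. Taking conjugates, with $W\coloneqq U(0,\cdot)$, gives
\begin{equation}\label{eq:rigid}
U(t,\zeta)=W(\zeta-\psi(t))+\phi(t).
\end{equation}

\paragraph{Step 3: Telescoping}
Since $(\sigma_k,w_k)$ is a subgradient of $U$ at a point with $t=k+1$, we have $w_k\in Q$, and $-\sigma_k$ is a supergradient of $\Phi(\cdot,w_k)$ at $k+1$. Thus $\sigma_k=\phi'(k+1)-\ip{w_k}{\psi'(k+1)}$. With $z_k\coloneqq\zeta_k-\psi(k)$, equations \eqref{eq:pi} and \eqref{eq:rigid} give
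\begin{equation}\label{eq:pi2}
\pi_k=W(z_{k+1})-W(z_k)-\ip{w_k}{z_{k+1}-z_k}+\tfrac12\bigl(\ip{w_k}{\psi''}-\phi''\bigr).
\end{equation}
The last term equals $\frac12\partial_t^2\Phi(t,w_k)$, which is nonpositive by concavity.

Let $P$ be the orthogonal projection onto $\operatorname{span}(Q-Q)$, and fix $p_0\in\ri Q$. The function $W_0\coloneqq W-\ip{p_0}{\cdot}$ depends only on $Pz$ and is coercive on the range of $P$. By \eqref{eq:frame}, \eqref{eq:rigid}, and $U_k(0,0)=0$, we have
\[
\Phi_k(0,p_0)=W_0(z_k)+W^\ast(p_0).
\]
The left side is a finite stationary sequence. By recurrence, there are almost surely infinitely many indices $k$ along which both $Pz_k$ and $Pz_{k-1}$ stay bounded.

Put $d_k\coloneqq P(z_k-z_{k-1})$. Then $d_{k+1}-d_k=P(\bar\Delta-\psi''-w_k)$. Averaging up to the recurrence indices shows that $P(\bar\Delta-\psi''-\bar w)=0$. Hence $d_{k+1}=d_k-(w_k-\bar w)$, and
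\[
-\ip{w_k-\bar w}{d_{k+1}}=\tfrac12\|d_{k+1}\|^2-\tfrac12\|d_k\|^2+\tfrac12\|w_k-\bar w\|^2.
\]
Since $w_k-p_0$ lies in the range of $P$, equation \eqref{eq:pi2} now yields
\[
\pi_k\le H_{k+1}-H_k+\tfrac12\|w_k-\bar w\|^2,\qquad H_k\coloneqq W_0(Pz_k)-\ip{\bar w-p_0}{Pz_k}+\tfrac12\|d_k\|^2.
\]
The sequence $H_k$ is bounded along the recurrence indices. Averaging up to these indices and applying Birkhoff's theorem proves \eqref{eq:goal}.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

For (a), apply Lemma~\ref{lem:avg} with $\rho=0$ to the intervals $[\lceil\varepsilon k\rceil,k)$. Together with Corollary~\ref{cor:crude}, this gives $E_k\le C\varepsilon k+o(k)$ for every $\varepsilon\in(0,1)$. Thus $E_k=o(k)$, and \eqref{eq:u} gives the rates.

Assume from now on that $f$ is nondegenerate. Our main task is to show that $E_k$ is bounded.

\paragraph{Step 1: A priori bounds}
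Since $p^\star\in\ri F^\star$, inequality \eqref{eq:sandwich} gives $r>0$ with $g(x)\ge r\|x^\parallel\|-C$. Let $\cE\ge\max\{1,E_0,\dots,E_N\}$. Then, for $1\le k\le N$,
\begin{equation}\label{eq:apriori}
\|u_k\|\le\sqrt{2\cE},\qquad\|\xi_k\|\le Ck\sqrt\cE,\qquad\|x_k^\parallel\|\le C\cE.
\end{equation}
We also have $\ip{w_k}{y_k}\ge g(y_k)-g(0)\ge-C$ and $y_k=\xi_{k+1}-S_{k+1}p^\star+\gamma_k$. So, for $1\le k<N$,
\[
S_{k+1}\lambda_k\le C\cE+Ck\sqrt\cE\,\|w_k^\perp\|.
\]
Combining this with $\|w_k^\perp\|^2\le C\lambda_k$ from \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:wperp}
\lambda_k\le C\cE/k^2,\qquad\|w_k^\perp\|\le C\sqrt\cE/k.
\end{equation}
The constants here do not depend on $N$ or $\cE$.

\paragraph{Step 2: Rescaling}
Suppose that $E_k$ is unbounded. Let $N\to\infty$ through indices with $\cE\coloneqq E_N=\max_{k\le N}E_k\to\infty$. By (a), $\cE/N\to0$. We pass to subsequences freely. All $o(1)$ terms below are uniform over $\varepsilon N\le k\le N$, for each fixed $\varepsilon>0$.

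On $T\times T^\perp\times(0,\infty)$, define the convex functions
\[
G_N(a,z,s)\coloneqq\cE^{-1}g\bigl(\cE a+N\sqrt\cE\,z-N^2sp^\star\bigr).
\]
By \eqref{eq:sandwich} and \eqref{eq:growth},
\[
r\|a\|-C/\cE\le G_N(a,z,s)\le C\|a\|+C\|z\|^2/s+C/\cE.
\]
We may therefore assume that $G_N$ converges locally uniformly to a convex function $G$. The function $V(z,s)\coloneqq\min_aG(a,z,s)$ is convex, with $0\le V\le C\|z\|^2/s$, and its minimizers satisfy $\|a\|\le C\|z\|^2/s$.

In these coordinates, $x_k$ is represented by
\[
(a_k,z_k,s_k)\coloneqq\bigl(x_k^\parallel/\cE,\ \xi_k^\perp/(N\sqrt\cE),\ S_k/N^2\bigr).
\]
Consecutive points differ by $o(1)$. The point $y_k$ has a representative within $o(1)$ of $(a_k,z_k,s_k)$, at which $G_N$ has the subgradient
\begin{equation}\label{eq:subgrad}
\bigl(w_k^\parallel,\ \omega_k,\ -\mu_k\bigr),\qquad\omega_k\coloneqq Nw_k^\perp/\sqrt\cE,\quad\mu_k\coloneqq N^2\lambda_k/\cE.
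\end{equation}
By \eqref{eq:wperp}, these subgradients are bounded for $\varepsilon N\le k<N$.

Regard all sequences as functions of $\tau=k/N$. Then $s_k\to s(\tau)\coloneqq\tau^2/(2\alpha+2)$. By \eqref{eq:u} and \eqref{eq:apriori}, both $z_k$ and $u_k^\perp/\sqrt\cE$ are bounded and uniformly Lipschitz on each $[\varepsilon,1]$. We may assume that they converge locally uniformly on $(0,1]$ to $Z$ and $Z'$. We may also assume that $\omega_k$ and $\mu_k$ converge weakly-$\ast$ on each $[\varepsilon,1]$ to $\omega$ and $\mu\ge0$. Then
\begin{equation}\label{eq:ode}
Z''=-\frac\alpha\tau Z'-\omega\quad\text{a.e.},\qquad\|Z(\tau)\|\le C\tau.
\end{equation}
Define the continuous function $e(\tau)\coloneqq V(Z(\tau),s(\tau))+\frac12\|Z'(\tau)\|^2$, and let $\theta_k\coloneqq E_k/\cE-e(k/N)$. Then
\begin{equation}\label{eq:theta}
\theta_k=R_k+\frac{\|u_k^\parallel\|^2}{2\cE}+o(1),\qquad R_k\coloneqq G(a_k,Z(\tau),s(\tau))-V(Z(\tau),s(\tau))\ge0.
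\end{equation}
Thus $\theta_k$ measures the energy of the oscillation in the directions of $T$.

\paragraph{Step 3: The oscillation has negligible energy}
We show that $\theta_k=o(1)$. Let $I\subseteq[\varepsilon N,N)$ be an interval with $|I|\ge\cE$. Summation by parts in $w_k^\parallel=\beta_ku_k^\parallel-u_{k+1}^\parallel$, using \eqref{eq:apriori}, gives
\begin{equation}\label{eq:virial}
\avg_{k\in I}w_k^\parallel=o(1),\qquad\avg_{k\in I}\ip{w_k^\parallel}{a_k}=\avg_{k\in I}\frac{\|u_k^\parallel\|^2}\cE+o(1).
\end{equation}
Fix $m$. Since $a_k$ is bounded and varies by $o(1)$ per step, we may replace $w_k^\parallel$ by $\bar w_{k,m}$ in the second formula. Hence the average of $\|u_k^\parallel\|^2/\cE$ is at most $C\avg_{k\in I}\|\bar w_{k,m}\|+o(1)$.

Next, let $a^\ast$ minimize $G(\cdot,Z(\tau),s(\tau))$; by \eqref{eq:ode}, $\|a^\ast\|\le C$. For $1\le i\le m$, the subgradient inequality for \eqref{eq:subgrad} at index $k-i$ gives $R_k\le\ip{w_{k-i}^\parallel}{a_k-a^\ast}+o(1)$. Averaging over $i$ yields $R_k\le C\|\bar w_{k,m}\|+o(1)$. Altogether,
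\begin{equation}\label{eq:control}
\avg_{k\in I}\theta_k\le C_0\avg_{k\in I}\|\bar w_{k,m}\|+o(1),
\end{equation}
with $C_0$ independent of $m$ and $I$.

Suppose that $\theta_{k_\ast}\ge2\delta>0$ along a subsequence, for some $k_\ast\in[2\varepsilon N,N]$. Fix $A>\max\{1,2C_0^2/\delta^2\}$ and let $I\coloneqq[k_\ast-\lceil A\cE\rceil,k_\ast)$. We first claim that
\[
\max_{k\in I}(E_{k_\ast}-E_k)\le o(\cE).
\]
Indeed, by Lemma~\ref{lem:energy}, an increase of $c\cE$ needs at least a constant multiple of $\cE$ steps. Lemma~\ref{lem:avg} with $\rho=0$ then applies to $[k,k_\ast)$ and excludes such an increase.

Since $|I|=o(N)$ and $e$ is continuous, the claim implies that $\theta_k\ge\delta$ throughout $I$ for large $N$. By \eqref{eq:control}, Lemma~\ref{lem:avg} applies to $I$ with $\rho=\delta/C_0$. So the energy drops over $I$ by at least $(A\delta^2/(2C_0^2)-o(1))\cE>\cE$. This contradicts $0\le E_k\le\cE$.

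As $\varepsilon$ is arbitrary, \eqref{eq:theta} now gives $\theta_k=o(1)$ and $\|u_k^\parallel\|^2/\cE=o(1)$. In particular,
\begin{equation}\label{eq:record}
e(\tau)\le1=e(1)\qquad(0<\tau\le1).
\end{equation}

\paragraph{Step 4: The slow motion is damped}
Fix $(a,z,s')$ and a compact interval $J\subset(0,1]$ of positive length. Average the subgradient inequality for \eqref{eq:subgrad} over $k/N\in J$. By \eqref{eq:virial} and Step~3, the terms containing $w_k^\parallel$ vanish in the limit. Using $G\ge V$ at the points of the trajectory, we obtain
\[
G(a,z,s')\ge\frac1{|J|}\int_J\Bigl(V(Z(\tau),s(\tau))+\ip{\omega(\tau)}{z-Z(\tau)}-\mu(\tau)(s'-s(\tau))\Bigr)\,\mathrm d\tau.
\]
Minimize over $a$, and apply Lebesgue's differentiation theorem for a countable dense set of $(z,s')$. This shows that $(\omega,-\mu)\in\partial V(Z,s)$ almost everywhere.

The function $e$ is locally Lipschitz. The chain rule for convex functions and \eqref{eq:ode} give
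\[
e'=-\frac\alpha\tau\|Z'\|^2-\mu\,\frac{\mathrm ds}{\mathrm d\tau}\le-\frac\alpha\tau\|Z'\|^2\quad\text{a.e.}
\]
With \eqref{eq:record}, this forces $e\equiv1$ and $Z'\equiv0$. Then $Z\equiv0$, because $\|Z(\tau)\|\le C\tau$. But $V(0,s)=0$, so $e\equiv0$. This contradiction proves that $E_k$ is bounded.

\paragraph{Step 5: The rates}
We can now use \eqref{eq:apriori} and \eqref{eq:wperp} with a constant $\cE$. Thus $g(x_k)$, $x_k^\parallel$, and $u_k$ are bounded, $\xi_k=\cO(k)$, and $\lambda_k=\cO(k^{-2})$. By \eqref{eq:u}, $\|p_k-p^\star\|^2$ and $\|q_k-p^\star\|^2$ are $\cO(k^{-2})$.

For $1<\alpha'<\alpha$, condition \eqref{eq:beta} gives $\prod_{i=j+1}^k\beta_i\le C((j+1)/(k+1))^{\alpha'}$. Unrolling \eqref{eq:u}, we get $\ip{u_k}{p^\star}=\cO(k^{-1})$, and then $\ip{\xi_k}{p^\star}=\cO(\log k)$. The identity
\[
\|p\|^2-\|p^\star\|^2=\|p-p^\star\|^2+2\ip{p-p^\star}{p^\star}
\]
completes the proof of (b).

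If $0\in\ri K$, then $w_k^\perp=0$, so $x_k^\perp$ is constant and $(x_k)$ is bounded. If $K$ is a polytope, then $\|w_k^\perp\|\le C\lambda_k$, as one checks on the vertices. The same unrolling gives $\xi_k^\perp=\cO(\log k)$, while $\xi_k^\parallel=x_k^\parallel$ is bounded. Now \eqref{eq:u} proves (c).\qed

\section{A Smooth Counterexample}\label{sec:wild}

We now show that Corollary~\ref{cor:crude} is tight for $p_k$ and $g(x_k)$ if tameness is not assumed.

\begin{thm}\label{thm:wild}
Let $\eta>0$ and let $(\beta_k)$ satisfy \eqref{eq:beta}. There exist $n$, an initial point $x_0\in\RR^n$, and a nondegenerate convex function $f:\RR^n\to\RR$ with Lipschitz gradient, $f^\ast\le M$ for some $M$, and $p^\star\ne0$, such that \eqref{eq:nag} satisfies
\[
\|p_k-p^\star\|^2=\Theta(k^{-1}),\qquad g(x_k)=\Theta(k).
\]
\end{thm}

\begin{proof}
We may take $\eta=1$. Any sequence $(X_k)_{k\ge0}$, with $X_{-1}\coloneqq X_0$, determines query points and the gradients needed to generate it:
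\[
Y_k\coloneqq X_k+\beta_k(X_k-X_{k-1}),\qquad\Gamma_k\coloneqq Y_k-X_{k+1}.
\]
We prescribe $X_k=(X_k^{\mathrm r},X_k^{\mathrm p})\in\mathbb C^3\times\RR^m$ so that, for large indices, $\Gamma_k$ maximizes $\ip{\cdot}{Y_k}$ among the $\Gamma_l$. One further coordinate then takes care of the small indices.

\emph{Step 1: The rotating part.}
For $t\ge1$, consider the phases
\[
\vartheta_1(t)\coloneqq2\pi\sqrt t,\qquad\vartheta_2(t)\coloneqq2\pi\sqrt{2t},\qquad\vartheta_3(t)\coloneqq2\pi(\sqrt t+t^{-1/4}).
\]
For each phase $\vartheta$, put $\varrho\coloneqq(\vartheta')^{-2}=\Theta(t)$ and $x\coloneqq\varrho\,\mathrm e^{\mathrm i\vartheta}$. The three values $x(k)$ are the coordinates of $X_k^{\mathrm r}$ for $k\ge1$, and $X_0^{\mathrm r}\coloneqq0$.

We have $\varrho^{(j)}=\cO(t^{1-j})$, $\vartheta^{(j)}=\cO(t^{1/2-j})$, and $x^{(j)}=\cO(t^{1-j/2})$. Taylor's formula gives, in each complex coordinate,
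\[
\Gamma_k=-x''(k)-(1-\beta_k)x'(k)+\cO(k^{-1})=\mathrm e^{\mathrm i\vartheta(k)}\bigl(1+\mathrm i\epsilon_k+\cO(k^{-1})\bigr),
\]
where $\epsilon_k=\cO(k^{-1/2})$ is real. Hence $|\Gamma_k|^2=1+\cO(k^{-1})$ and $Y_k=\varrho(k)\Gamma_k+\cO(\sqrt k)$. For $\ell\coloneqq\min\{k,l\}\ge2$, it follows that
\begin{align*}
\ip{\Gamma_l-\Gamma_k}{Y_k}&=\frac{\varrho(k)}2\bigl(|\Gamma_l|^2-|\Gamma_k|^2-|\Gamma_l-\Gamma_k|^2\bigr)+\cO(\sqrt k)\,|\Gamma_l-\Gamma_k|\\
&\le Ck/\ell-ck\,|\mathrm e^{\mathrm i\vartheta(l)}-\mathrm e^{\mathrm i\vartheta(k)}|^2.
\end{align*}
Summing over the three coordinates, with $D_{kl}^2\coloneqq\sum_\nu|\mathrm e^{\mathrm i\vartheta_\nu(l)}-\mathrm e^{\mathrm i\vartheta_\nu(k)}|^2$, gives
\begin{equation}\label{eq:rot}
\ip{\Gamma^{\mathrm r}_l-\Gamma^{\mathrm r}_k}{Y^{\mathrm r}_k}\le\frac k\ell\bigl(C_1-c\,\ell D_{kl}^2\bigr).
\end{equation}

We claim that, for $\ell\ge16$,
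\begin{equation}\label{eq:sep}
\ell D_{kl}^2\ge c\min\{|k-l|^2,\ \ell^{1/4}\}.
\end{equation}
By symmetry, let $k<l$, and put $\tau\coloneqq\sqrt l-\sqrt k$. Comparing the first and third phases shows that
\[
D_{kl}\ge c\bigl(\dist(\tau,\ZZ)+\dist(\sqrt2\tau,\ZZ)+k^{-1/4}-l^{-1/4}\bigr).
\]
There are three cases.
\begin{itemize}
\item If $\tau\le1/2$, the first term is at least $(l-k)/(3\sqrt k)$.
\item If $1/2<\tau\le k^{3/8}$, let $j\ge1$ be a nearest integer to $\tau$. Since $\dist(\sqrt2j,\ZZ)\ge1/(4j)$, the first two terms sum to at least $ck^{-3/8}$.
\item If $\tau>k^{3/8}$, then $k^{-1/4}-l^{-1/4}\ge k^{-1/4}(1-(1+k^{-1/8})^{-1/2})\ge ck^{-3/8}$.
\end{itemize}
This proves \eqref{eq:sep}. We can therefore fix an integer $m\ge2$ such that, for all sufficiently large $\ell$, the left side of \eqref{eq:rot} is at most $-2$ if $|k-l|\ge m$, and at most $2C_1$ otherwise.

\emph{Step 2: The periodic part.}
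Let $\chi:\ZZ\to\RR$ be $m$-periodic with $\chi(i)\coloneqq-i(m-i)/(2m)$ for $0\le i\le m$. Its second difference is $1/m-1$ at multiples of $m$, and $1/m$ elsewhere. Index the coordinates of $\RR^m$ by residues $j$ modulo $m$, and set $X_k^{\mathrm p}(j)\coloneqq B\chi(k-j)$ with $B^2\coloneqq4C_1+4$. Then
\[
\Gamma_k^{\mathrm p}(j)=B\bigl(\mathbf1_{j\equiv k}-1/m\bigr)+\cO(k^{-1}),\qquad Y_k^{\mathrm p}=X_{k+1}^{\mathrm p}+\Gamma_k^{\mathrm p}.
\]
Since $\chi\le0$ and $\chi(1)>-1/2$, coordinate $k$ of $Y_k^{\mathrm p}$ exceeds every other coordinate by at least $B/2-\cO(k^{-1})$. Thus
\[
\ip{\Gamma_l^{\mathrm p}-\Gamma_k^{\mathrm p}}{Y_k^{\mathrm p}}\le-\tfrac12B^2\,\mathbf1_{l\not\equiv k}+\cO(\ell^{-1}).
\]
Distinct indices in the same residue class differ by at least $m$, so Step~1 applies to them. We also have $\ip{\Gamma_k}{Y_k}=\Theta(k)$ and $\|Y_k\|=\cO(k)$. Hence there are $k_0$ and $r>0$ such that, for distinct $k,l\ge k_0$,
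\begin{equation}\label{eq:margin}
\ip{\Gamma_k}{Y_k}\ge1+\max\bigl\{\ip{\Gamma_l}{Y_k},\ r\|Y_k\|\bigr\}.
\end{equation}

\emph{Step 3: The drifting coordinate.}
For a constant $H>0$, put $h_k\coloneqq1+H\max\{k_0-k,0\}$. Run the scalar recursion \eqref{eq:nag} from $0$, using $h_k$ as the gradients. Its query points $t_k$ satisfy $t_{k+1}\le t_k-1$.

Define affine functions $A_l$ of slope $h_l$ as follows. For $l\ge k_0$, let $A_l(t)\coloneqq t$. For $l<k_0$, let $A_l$ agree with $A_{l+1}$ at $(t_l+t_{l+1})/2$. Then
\[
A_k(t_k)-A_l(t_k)\ge\begin{cases}H/2&(k<k_0,\ l\ne k),\\H(k-k_0+1/2)&(l<k_0\le k).\end{cases}
\]

\emph{Step 4: The function.}
On $\RR\times\mathbb C^3\times\RR^m$, define
\[
f_0(t,X)\coloneqq\max\Bigl\{t+r\|X\|,\ \sup_{l\ge0}\bigl(A_l(t)+\ip{\Gamma_l}{X}\bigr)\Bigr\}.
\]
The quantities $|\ip{\Gamma_l}{Y_k}|$ and $r\|Y_k\|$ are at most $C(k+1)$, with $C$ independent of $H$. Choose $H$ large. Then \eqref{eq:margin} and Step~3 show that, at $y_k\coloneqq(t_k,Y_k)$, the term with index $k$ exceeds all other terms by at least $1$, for every $k\ge0$.

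All terms are uniformly Lipschitz. So, for a sufficiently small $\mu>0$, the vector $\gamma_k\coloneqq(h_k,\Gamma_k)$ belongs to $\partial f_0(y_k-\mu\gamma_k)$ for every $k$. Let $f$ be the Moreau envelope of $f_0$ with parameter $\mu$. It is $(1/\mu)$-smooth and satisfies $\nabla f(y_k)=\gamma_k$. Therefore NAG started at $(0,X_0)$ follows the prescribed trajectory.

Only finitely many $A_l$ have a nonzero constant term. Thus $f$ differs by a bounded function from the support function of
\[
K=\overline{\operatorname{conv}}\bigl(\{(1,X)\mid\|X\|\le r\}\cup\{\gamma_l\mid l\ge0\}\bigr),
\]
so $\dom f^\ast=K$ and $f^\ast$ is bounded on $K$. All points of $K$ have first coordinate at least $1$. Hence $p^\star=(1,0)$, $T=\{0\}\times\mathbb C^3\times\RR^m$, and $p^\star\in\ri F^\star$. Condition \eqref{eq:growth} holds because $\|(p-p^\star)^\perp\|=\ip{p-p^\star}{p^\star}$ is bounded on $K$.

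Finally, $g(x_k)\ge r\|X_k\|-C\ge ck$ and $\|p_k-p^\star\|\ge\|X_{k+1}-X_k\|/c_{k+1}\ge ck^{-1/2}$ for large $k$. The matching upper bounds are given by Corollary~\ref{cor:crude}.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The answer to ($\star$) is positive for nondegenerate tame functions and negative for general convex functions, even smooth ones in finite dimension. In the proof, tameness is used only through (T1), in Step~2 of Lemma~\ref{lem:avg}.

Several questions remain. Our compactness arguments give no explicit constants, whereas the bounds in~\cite{Sak} are explicit and independent of the dimension. Some dependence on the dimension is unavoidable here. For $f(x)=\max_ix_i$ with vertex subgradients, $q_k$ has at most $k$ nonzero entries, so $\|q_k-p^\star\|^2\ge1/k-1/n$.

For degenerate tame functions we have proved only the rate $o(k^{-1})$, and we do not know whether $\cO(k^{-2})$ always holds. We have also made no attempt to minimize the dimension or the product $\eta L$ in Theorem~\ref{thm:wild}. It would be interesting to find the smallest dimension in which the energy can grow linearly.

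\end{document}
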